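# Kth Most Probable Explanations In Bounded-Treewidth Bayesian Networks: Selection Without Enumeration

Claude

*Autonomous unpublished manuscript*

## Abstract

The standard algorithms for the $k$-th most probable explanation list all better explanations first, and so take time at least linear in $k$. We show that this can be avoided in Bayesian networks of bounded treewidth with a bounded number of values per variable. For such a network with $n$ variables, the $k$-th most probable explanation can be found deterministically with $(n+\sqrt{nk})^{1+o(1)}$ arithmetic operations. An explanation of rank between $(1-\epsilon)k$ and $(1+\epsilon)k$ can be found by a randomized algorithm with $n^{O(1)}\epsilon^{-2/3}$ operations.

The same methods find the length of the $k$-th shortest walk in a digraph with $m$ arcs of non-negative length in $(m+\sqrt{mk})\log^{O(1)}(mk)$ steps. They also give a randomized approximation scheme for counting knapsack solutions that is sublinear in $1/\epsilon$. Finally, we prove that the best possible exponent of $k$ for computing the $k$-th largest probability is the same for every fixed treewidth bound, and equals the asymptotic exponent of a counting version of $r$-Sum.

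## 1 Introduction

A single best explanation rarely summarizes what a Bayesian network says about a set of observations. One may also want to know how quickly the probabilities of the alternatives fall off, how many explanations are better than one proposed by an expert, or how many are needed to cover 95% of the posterior probability. These are questions about *rank*. The ranks involved can be very large, since they multiply when independent uncertainties are combined.

In his overview of explanation problems, Kwisthout [1] treats the rank $k$ as a parameter next to treewidth and probability. Finding the $k$-th most probable explanation (Kth MPE) is $\mathsf{FP}^{\mathsf{PP}}$-complete in general [2]. It is fixed-parameter tractable for treewidth and $k$ together [1, Result 25], because the $k$ best explanations can be listed [3]. Many listing algorithms exist [4,5], and for bounded treewidth they have reached $O(n+k\log n)$ steps, with implicitly represented solutions [6]. Similarly, Eppstein's algorithm lists the $k$ shortest walks in a digraph in $O(m+n\log n+k)$ steps [7].

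For listing, the linear dependence on $k$ is unavoidable. Kth MPE, however, asks for one explanation only. Time polynomial in $\log k$ should not be expected, as selecting the $k$-th largest subset sum is already $\mathsf{PP}$-hard under Turing reductions [8]. This leaves a wide gap, and we ask what the true cost of the parameter $k$ is.

We give three answers for networks of bounded treewidth with a bounded number of values per variable.

- The dependence on $k$ can be lowered from $k$ to essentially $\sqrt k$, while the dependence on the size of the network stays almost linear (Result 3).
- If a relative error $\epsilon$ in the rank is acceptable, a randomized algorithm needs time polynomial in the input size and proportional to $\epsilon^{-2/3}$ (Result 8).
- The exponent $\frac12$ for computing the $k$-th largest probability can be lowered if and only if meet-in-the-middle can be beaten, by a constant factor in the exponent, for counting $r$-tuples with bounded sum (Theorem 12). This is an equivalence; we prove no unconditional lower bound.

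The algorithms apply to other dynamic programs as well. In particular, they improve on Eppstein's bound when only the $k$-th walk is required and $k$ exceeds $m$ by a sufficiently large polylogarithmic factor (Result 11). To our knowledge, no bound sublinear in $k$ was known for either problem, apart from special cases such as selection among the sums of two lists [10].

After some preliminaries, we translate networks into shallow decision diagrams in Section 3. Sections 4 and 5 treat exact and approximate selection, Section 6 treats shortest walks, and Section 7 the optimal exponent. Section 8 concludes.

## 2 Preliminaries

In this section we define the selection problem and the data structure on which our algorithms operate. Logarithms are to base 2, unless another base is indicated.

### 2.1 Bayesian Networks

A Bayesian network $\mathcal B$ defines a distribution $\Pr$ as a product of conditional probability tables, which we take to have rational entries. We write $n$ for the number of variables, $c\ge2$ for a bound on the number of values per variable, and $w\ge1$ for a bound on the treewidth of the moralized graph.

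The variables are partitioned into an evidence set $\mathbf E$, with observed assignment $\mathbf e$, and an explanation set $\mathbf M$. An *explanation* is an assignment $\mathbf m$ to $\mathbf M$ with $\Pr(\mathbf m,\mathbf e)>0$. We order the explanations by decreasing probability and break ties lexicographically. The position of an explanation in this order is its *rank*.

Kth MPE
**Instance:** A Bayesian network $\mathcal B$, sets $\mathbf E$ and $\mathbf M$, evidence $\mathbf e$, and a positive integer $k\le c^n$ in binary notation.
**Output:** The explanation of rank $k$, or $\bot$ if there are fewer than $k$ explanations.

It is convenient to minimize a sum. Number the values of each variable from 0, and give $\mathbf m$ the *cost*
$$\Bigl(-\log\Pr(\mathbf m,\mathbf e),\ \sum_i m_i\,c^{\,n-i}\Bigr).$$
Costs are added componentwise and compared lexicographically. The first component is stored as a probability, so that adding costs means multiplying rationals, and no rounding occurs.

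The overhead of our translation to diagrams is a factor of the form
$$\Phi=(\log 4k)^{O(w\log c)}\cdot\min\bigl\{n,\ (\log n)^{\log\log 4k}\bigr\}^{O(1)},$$
where we assume $n\ge4$. We write $\Phi$ for any such factor; the implied constants are absolute. Two bounds follow from the definition:

- for fixed $w$ and $c$, $\Phi$ is polynomial in $n$;
- in general, $\Phi\le2^{O((w\log c)^2)}\,(nk)^{o(1)}$.

### 2.2 Diagrams

A *diagram* is a directed acyclic multigraph with a designated source and a single sink, in which every node other than the sink has one or two outgoing arcs. Each arc has a cost in a totally ordered abelian group.

A *path from $v$* always ends in the sink, and its cost is the sum of its arc costs. The paths *of the diagram* are the paths from the source, and a *prefix* is an initial part of one. We write $N(v,x)$ for the number of paths from $v$ of cost at most $x$, and $N(x)$ if $v$ is the source.

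The *size* $s$ of a diagram is its number of nodes. The diagram has *depth* $d$ if $d\ge\max\{2,\log s\}$ and no path has more than $d$ arcs. There are then at most $2^d$ paths from any node, and they can be counted in one pass.

A diagram is *strict* if distinct paths from the same node have distinct costs. Every diagram can be made strict at the price of a factor $d$ in size. To do so, replace each node $v$ other than the sink by copies $(v,i)$, where $i$ is the number of arcs traversed so far. Then add an integer component to the costs, to be compared last. This component is $2^{d-1-i}$ on the second arc out of $(v,i)$ and 0 on the first. Ranks of paths refer to the resulting order.

A *step* is an addition, subtraction or comparison of costs, an ordinary machine operation, or a random choice with a given rational probability. For Bayesian networks all numbers have polynomial length, so bit complexity is larger by a fixed polynomial in the input size. In statements about diagrams, $\tilde O$ hides factors polynomial in $d$ and in the logarithm of the inverse of the error parameter, if there is one.

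## 3 From networks to diagrams

Dynamic programming over a tree-decomposition branches, whereas a path in a diagram does not. The branching can be simulated with a stack, but the number of possible stacks is then a large power of $n$. We will see that explanations of rank at most $k$ need stacks of height only about $\log\log k$. The measure used for this is a variant of the Strahler number, whose relation to stack height is classical [18].

Substitute the evidence in the tables. A tree-decomposition of width at most $2w+1$ can be found in $2^{O(w)}n$ steps [16]. It can be converted into a rooted binary tree-decomposition of width $O(w)$, height $h=O(\log n)$, and $O(n)$ nodes [17]. By adding empty bags we ensure that each inner node has two children. We assign each table to one bag that contains its variables.

An *item* is a pair $(t,\sigma)$, where $t$ is a tree node and $\sigma$ is an assignment to the variables that its bag shares with the bag of its parent. There is a single item at the root. A *solution* of $(t,\sigma)$ is an assignment to the other variables in the subtree of $t$ for which the product of the tables in this subtree is positive. Its cost is defined as in Section 2.1, using these tables and variables only. Distinct solutions of an item have distinct costs, and the solutions of the root item are the explanations.

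A solution consists of a *choice* of values for the remaining variables in the bag of $t$, together with solutions of the two child items that this choice determines. Its cost is the local cost of the choice plus the costs of the two child solutions. There are at most $C=c^{O(w)}$ items per tree node and at most $C$ choices per item. In one bottom-up pass we discard the items and choices that have no solution, and find the cheapest solution of each remaining item.

We define the *order* of a solution recursively. The cheapest solution of an item has order 0. For any other solution, let $i$ and $j$ be the orders of its child solutions, with $i=j=0$ at a leaf. Its order is $\max\{i,j\}$ if $i\ne j$, and $i+1$ if $i=j$. Observe that the order is determined by the item, the choice, $i$ and $j$.

**Lemma 1** *Given an instance of Kth MPE with $\Pr(\mathbf e)>0$, one can construct in $\Phi n$ steps a diagram of size at most $\Phi n$ and depth $\Phi$ with the following property. Its paths represent distinct explanations, with their costs, and include all explanations of rank at most $k$.*

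**Proof.** We first claim that a solution of order $r\ge1$ has rank at least $2^{2^{r-1}}$ among the solutions of its item. Its rank is at least 2, which settles $r=1$. Its rank is also at least the product of the ranks of its child solutions, since these can be replaced independently by cheaper ones. For $r\ge2$, either one child solution has order $r$ or both have order $r-1$. The claim follows by induction over the tree. Hence the explanations of rank at most $k$ have order at most $\rho=1+\lfloor\log\log2k\rfloor$.

A *task* is an item together with an order $r\in\{1,\dots,\rho\}$. Apart from the source, the nodes of the diagram are stacks of tasks, and the empty stack is the sink. The arcs are as follows.

- The source has an arc to the sink, with the cost of the best explanation. For each $r$ it also has an arc of cost zero to the stack that holds only the root item with order $r$.
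- A stack whose top task has order $r$ has one arc for each choice at the item of that task and each pair $(i,j)$ that together yield order $r$. The cost of the arc is the local cost of the choice, plus the cost of the cheapest solution of each child item whose prescribed order is 0. The arc replaces the top task by the child tasks of positive order. If there are two, one of least order is put on top.

We generate the stacks reachable from the source and delete those that cannot reach the sink. By induction, the paths from a stack correspond bijectively to the ways of selecting, for each of its tasks, a solution of exactly the prescribed order. This correspondence preserves costs. The paths of the diagram thus represent the explanations of order at most $\rho$.

It remains to bound size and depth. A task of order $r$ is replaced by at most two tasks, the lower of order at most $r$ and, if there are two, the upper of order at most $r-1$. So the task at position $p$ from the bottom has order at most $\rho-p+1$, and a stack holds at most $\rho$ tasks. The orders are non-increasing towards the top, which leaves at most $4^\rho$ sequences of orders.

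The tree nodes of the lower tasks are siblings of nodes on the route from the root to the tree node of the top task, and their distances from the root increase towards the top. They are therefore determined by the top tree node and a set of at most $\rho$ distances. Consequently, the number of stacks is
$$O(n)\cdot(4C)^\rho\cdot\min\{2^h,(h+1)^\rho\}\ \le\ \Phi n .$$

Let $T(g,r)$ be the largest number of arcs needed to complete a task of order at most $r$ at a tree node of height at most $g$. Then $T(g,0)=0$, $T(0,r)\le1$, and
$$T(g,r)\le1+T(g-1,r)+T(g-1,r-1).$$
This gives $T(g,r)\le(g+1)^r$. Moreover, a path processes each tree node at most once. Paths therefore have $O(\min\{n,(h+1)^\rho\})$ arcs.

Finally, each node has at most $C(\rho+1)^2$ outgoing arcs. We replace them by a binary tree whose additional arcs have cost zero. The resulting size, depth and construction time are within the stated bounds. $\square$

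## 4 Exact selection

The meet-in-the-middle method of Horowitz and Sahni [9] cuts every solution at the same position. Its running time is the square root of the *total* number of solutions, which may far exceed $k$. To obtain the square root of $k$, we let the position of the cut depend on the solution. We use the following result of Frederickson and Johnson [10]: given random access to $T$ sorted lists of length at most $R$, an element of any prescribed rank in their union can be selected in $O(T\log2R)$ steps.

Consider a strict diagram with at least $k$ paths, and let
$$R=1+\bigl\lceil\sqrt{k/s}\,\bigr\rceil,\qquad T=\lceil dk/R\rceil .$$
For every node $v$ we compute the sorted list $L_v$ of the $R$ cheapest paths from $v$, or of all paths if there are fewer. This is done by merging the shifted lists of the successors of $v$. An entry consists of a cost, a first arc, and a pointer to the rest of the path.

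The *cell* of a prefix $\pi$ is the set of paths that begin with $\pi$. Its *key* is the cost of its $R$-th cheapest path, or $\infty$ if it has fewer than $R$ paths. If $\pi$ ends in $v$, the $R$ cheapest paths of the cell are given by $L_v$, shifted by the cost of $\pi$. We call this the *list of the cell*. It is never copied, as any of its entries can be computed with one addition.

We start with the cell of the empty prefix. We repeatedly take a cell of least key and *split* it into the cells of the one-arc extensions of its prefix. We stop after $T$ splits, or earlier if all keys are infinite. Since $R\ge2$, a prefix that has reached the sink is never split. We then select the element of rank $k$ in the union of the lists of the current cells.

**Theorem 2** *In a diagram of size $s$ and depth $d$ with at least $k$ paths, the path of rank $k$ can be found deterministically in $\tilde O(s+\sqrt{sk})$ steps.*

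**Proof.** Make the diagram strict and apply the procedure above. At all times, the current cells partition the paths. We must show that the $k$ cheapest paths occur in their lists at the end. This is immediate if all keys are infinite.

Otherwise, $T$ cells were split. Let $x$ be the key of the last of them. A subset of a cell cannot have a smaller key than the cell itself. So every cell that was split has key at most $x$, and every current cell has key at least $x$.

The prefixes that were split have between 0 and $d-1$ arcs. At least $T/d\ge k/R$ of them have the same number of arcs, and their cells are disjoint. Each of these cells contains at least $R$ paths of cost at most $x$. Hence $N(x)\ge k$, and the $k$ cheapest paths all have cost at most $x$. Each of them lies in a current cell of key at least $x$, and by strictness it is among the $R$ cheapest paths of that cell. This proves correctness.

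Computing the lists takes $O(sR)$ steps. With a priority queue, the splits take $O(T\log2T)$ steps. There are at most $T+1$ current cells, so the final selection takes $O(T\log2R)$ steps. The bound follows, as $sR=O(s+\sqrt{sk})$ and $T=O(d\sqrt{sk})$. $\square$

We now combine this with Lemma 1. The diagram of that lemma has fewer than $k$ paths exactly when the answer is $\bot$.

**Result 3** *Kth MPE can be solved deterministically in $\Phi\cdot(n+\sqrt{nk})$ steps. In particular, $2^{O((w\log c)^2)}\,(n+\sqrt{nk})^{1+o(1)}$ steps suffice.*

Intuitively, the $k$ best explanations are highly repetitive. They arise from about $\sqrt{nk}$ beginnings, each followed by an initial segment of one of a few shared lists. This description also answers the other questions from the introduction.

**Corollary 4** *Each of the following can be computed in $\Phi\cdot(n+\sqrt{nk})$ steps, counting arithmetic on probabilities as steps:*

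1. *the total posterior probability of the $k$ best explanations;*
2. *the rank $k$ of a given explanation;*
3. *the least number $k$ of explanations whose total posterior probability reaches a given level.*

**Proof.** In each final cell, the paths of rank at most $k$ form an initial segment of the list, which we locate by binary search. If we store cumulative probabilities along each $L_v$, the probability of such a segment takes one multiplication. We add these probabilities and divide by $\Pr(\mathbf e)$, which is computed over the tree-decomposition. The other two quantities are found by doubling and bisection on $k$. The additional factor $O(\log2k)$ is absorbed by $\Phi$. $\square$

Lemma 1 uses only that the objective is a product of non-negative tables of bounded treewidth. Result 3 therefore extends to Kth Partial MAP, where some variables are summed out, provided that we are given an elimination order of width $w$ in which those variables come first. We simply eliminate them beforehand.

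## 5 Approximation Results

Approximating a rank amounts to approximately counting the paths below a cost threshold. For knapsack solutions, Gopalan et al. [11] gave a deterministic scheme whose running time is nearly linear in $1/\epsilon$. Similar rounding has been applied to paths in acyclic graphs [12] and to quantiles of database queries [19]. Later knapsack algorithms improved the dependence on the number of items, with factors $\epsilon^{-3/2}$ [13] and $\epsilon^{-2}$ [14]. We know of no earlier scheme for these problems that is polynomial in the input size and sublinear in $1/\epsilon$.

We will use the deterministic scheme at a coarse precision, as a guide for a randomized one. The following lemma is essentially the rounding method of [11]. We prove it in the form that we need.

**Lemma 5** *Consider a diagram of size $s$ and depth $d$, and let $0<\eta\le1$. Each of the following can be computed in $\tilde O(s/\eta)$ steps.*

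*(a) For all nodes $v$, non-decreasing integer step functions $\tilde N(v,\cdot)$, each with $O(d^2/\eta)$ values, such that $N\le\tilde N\le(1+\eta)N$.*

*(b) For a given $x$ with $N(x)>0$, a diagram with at most $(1+\eta)N(x)$ paths. These represent distinct paths of the original diagram, with their costs, and include all those of cost at most $x$.*

*(c) If the diagram is strict and has at least $k$ paths, a cost $x$ with $k\le N(x)\le3k$.*

**Proof.** (a) Let $\delta=\eta/2d$. At the sink we take $\tilde N=N$. For a node $v$ with arcs of cost $a_i$ to nodes $v_i$, let
$$F(x)=\sum_i\tilde N(v_i,x-a_i).$$
Scan the range where $F>0$ from left to right. Start a new interval whenever $F$ exceeds $1+\delta$ times its value at the start of the current interval. On each interval let $\tilde N(v,\cdot)$ be the maximum of $F$, and let it be 0 where $F=0$.

By induction, $N\le\tilde N\le(1+\delta)^dN\le(1+\eta)N$. The positive values of $F$ lie between 1 and $2^{d+1}$, so there are $O(d/\delta)$ intervals. Distinct intervals have distinct values of $\tilde N$.

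(b) The new nodes are the pairs $(v,I)$, where $I$ is an interval of $v$; the sink has the single interval $[0,\infty)$. Choose $x_I\in I$ at which $F$ is maximal. For each $i$ with $\tilde N(v_i,x_I-a_i)>0$, add an arc of cost $a_i$ from $(v,I)$ to $(v_i,I_i)$, where $I_i$ is the interval containing $x_I-a_i$. By induction, the paths from $(v,I)$ represent distinct paths from $v$, and their number is the value of $\tilde N$ on $I$.

For all $y\in I$ we have $\tilde N(v_i,y-a_i)\le\tilde N(v_i,x_I-a_i)$. For $y\le x_I$ this is monotonicity. For $y>x_I$ the sum $F$ is constant, and hence so are its non-decreasing terms. Thus $y-a_i$ lies in $I_i$ or to its left, and if arc $i$ was omitted, no path of cost at most $y$ uses it. By induction, $(v,I)$ represents all paths from $v$ of cost at most $y$. The new source is the old source, paired with its interval that contains $x$.

(c) Apply (a) with $\eta=1$, and let $x$ be the least cost at which $\tilde N\ge3k$ at the source. Then $N(x)\ge3k/2$. Fewer than $3k$ paths are cheaper than $x$, so $N(x)\le3k$ by strictness. If no such $x$ exists, there are fewer than $3k$ paths, and we take the largest path cost. $\square$

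To estimate $N(v_0,x_0)$, we move *particles* through the diagram. A particle $(v,x,\mu)$ consists of a node, a remaining budget, and a positive integer mass. Its *weight* is $\mu\tilde N(v,x)$, and its *class* is the pair $(v,\tilde N(v,x))$. We start with the particle $(v_0,x_0,1)$ and perform $d$ rounds of the following form, where $P$ is a parameter.

1. Replace each particle $(v,x,\mu)$ that is not at the sink by the particles $(v_i,x-a_i,\mu)$, one for each outgoing arc. Discard all particles of weight zero.
2. Let $\tilde Y$ be the total weight, and call a particle *light* if its weight is at most $\tilde Y/P$. As long as two light particles $(v,x,\mu)$ and $(v,x',\mu')$ have the same class, merge them into one particle of mass $\mu+\mu'$. Its budget is $x$ with probability $\mu/(\mu+\mu')$, and $x'$ otherwise.

The estimate is the total mass at the end. The merging is a form of stratified resampling [20]. The gain that it gives is analogous to Novak's rate for adaptive Monte Carlo integration of a single monotone function [15].

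**Theorem 6** *For any node $v_0$, any cost $x_0$ and $0<\epsilon<1$, one can estimate $N(v_0,x_0)$ within relative error $\epsilon$, with probability at least $\frac34$, in $\tilde O(s+(s/\epsilon)^{2/3})$ steps.*

**Proof.** Let $\eta\le1$ be the largest integer power of 2 with $\eta^3\le s\epsilon^2$, and let $P=\lceil32d\eta^2/\epsilon^2\rceil$.

Let $Y_j$ be the sum of $\mu N(v,x)$ over the particles after round $j$. Then $Y_0=N(v_0,x_0)$, and $Y_d$ is our estimate. The first phase of a round does not change this sum. A merge preserves its expectation, and leaves $\tilde Y$ unchanged.

Consider a merge of two particles with common value $\tilde N=g$, and with weights $y=\mu g$ and $y'=\mu'g$. Both $N(v,x)$ and $N(v,x')$ lie between $g/(1+\eta)$ and $g$. The conditional variance of the change is therefore
$$\mu\mu'\bigl(N(v,x)-N(v,x')\bigr)^2\ \le\ \eta^2yy' .$$
The merge increases the sum of the squared weights by $2yy'$. Every particle produced by a merge has weight at most $2\tilde Y/P$. So the sum of $yy'$ over all merges of the round is at most $\tilde Y^2/P$.

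In round $j+1$ we have $\tilde Y\le2Y_j$. The changes are martingale differences, so their variances add, and
$$\mathrm E\,Y_{j+1}^2\le(1+4\eta^2/P)\,\mathrm E\,Y_j^2 .$$
It follows that $\mathrm E\,Y_d=Y_0$ and $\mathrm{Var}\,Y_d\le(e^{\epsilon^2/8}-1)Y_0^2\le\epsilon^2Y_0^2/4$. Chebyshev's inequality gives the accuracy.

After a round, fewer than $P$ particles are not light, and each class has at most one light particle. Including Lemma 5(a), the procedure thus takes $\tilde O(P+s/\eta)$ steps. If $s\epsilon^2\ge1$, both terms are $\tilde O(s)$. Otherwise $\eta=\Theta((s\epsilon^2)^{1/3})$, and both are $\tilde O((s/\epsilon)^{2/3})$. $\square$

To pass from counting to selection we need a path from a narrow range of ranks. Rejection sampling would cost a factor $1/\epsilon$, so we use the estimates themselves to sample.

**Theorem 7** *Let $0<\epsilon<1$. In a diagram with at least $k$ paths, a path of rank between $(1-\epsilon)k$ and $(1+\epsilon)k$ can be found, with probability at least $\frac34$, in $\tilde O(s+(s/\epsilon)^{2/3})$ steps.*

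**Proof.** Make the diagram strict. We will use $O(d\log(2/\epsilon))$ estimates from Theorem 6. By taking medians of repeated runs, we ensure that all of them are accurate with probability at least $0.99$. In the analysis we replace any inaccurate estimate by the true value.

We maintain a window $(x_1,x_2]$ of costs with
$$N(x_1)\le(1-\epsilon/4)k,\qquad k\le N(x_2)\le3k .$$
Initially $x_1=-\infty$, and $x_2$ is given by Lemma 5(c). The number $W$ of paths in the window is always at least $\epsilon k/4$.

We first show how to sample from the window. For a prefix $\pi$, let $W(\pi)$ be the number of paths in its cell that lie in the window, and $U(\pi)$ the number of cost at most $x_2$. Two estimates with relative error $\epsilon'=\epsilon/200d$ give a non-negative estimate of $W(\pi)$ with absolute error at most $2\epsilon'U(\pi)$. We grow a path from the source, choosing between the one-arc extensions in proportion to these estimates, and arbitrarily if all are zero.

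With exact values, this process would produce a uniform path from the window, and would visit $\pi$ with probability $W(\pi)/W$. At such a prefix, the exact and estimated choices have total variation distance at most $2\epsilon'U(\pi)/W(\pi)$. The values $U(\pi)$ sum to at most $3k$ over the prefixes with any given number of arcs. By coupling the two processes, the distance between their outputs is at most
$$\frac{2\epsilon'\cdot d\cdot3k}{W}\ \le\ \frac{24d\epsilon'}{\epsilon}\ <\ \frac18 .$$

In each iteration we sample a path, and ignore it if it is outside the window. Otherwise we compute an estimate $\hat r$ of its rank $r$, with relative error $\epsilon/8$. There are three cases.

- If $|\hat r-k|\le\epsilon k/2$, then $|r-k|\le\epsilon k$, and we output the path.
- If $\hat r<(1-\epsilon/2)k$, then $r\le(1-\epsilon/4)k$, and the cost of the path becomes $x_1$.
- If $\hat r>(1+\epsilon/2)k$, then $r>k$, and the cost of the path becomes $x_2$.

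Count the size of the window as 0 once we have halted. Suppose that rank $k$ has position $j$ in the window. Under uniform sampling, the expected new size is at most
$$\frac1W\Bigl(\sum_{i=1}^{j-1}(W-i)+\sum_{i=j+1}^{W}i\Bigr)=\frac{j(W-j)}W+\frac{W-1}2\ \le\ \frac34W .$$
Under our sampling it is at most $\frac78W$. The probability of not having halted after $J$ iterations is therefore at most $(12/\epsilon)(7/8)^J$. This is less than $0.1$ for a suitable $J=O(\log(2/\epsilon))$. $\square$

We apply this to the diagram that Lemma 1 gives for rank $2k$. Up to $2k$, ranks in that diagram agree with ranks of explanations.

**Result 8** *If there are at least $k$ explanations, one of rank between $(1-\epsilon)k$ and $(1+\epsilon)k$ can be found, with probability at least $\frac34$, in $\Phi\cdot(n+(n/\epsilon)^{2/3})$ steps. For fixed $w$ and $c$ this is $n^{O(1)}\epsilon^{-2/3}$, for every $k$.*

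The subsets of $n$ weighted items are the paths of a diagram with $n+1$ nodes and two parallel arcs per item. Theorem 6, and Theorem 2 with doubling and bisection on $k$, thus give the following.

**Corollary 9** *The number $Z\ge1$ of solutions of a knapsack inequality with $n$ items can be estimated within relative error $\epsilon$, with probability at least $\frac34$, in $n^{O(1)}\epsilon^{-2/3}$ steps. It can be computed exactly in $n^{O(1)}\sqrt Z$ steps.*

## 6 Shortest walks

The best-known ranking problem is the following. As in [7], vertices and arcs may be repeated.

Kth Shortest Walk
**Instance:** A digraph with $m\ge2$ arcs of non-negative length, a start vertex, a target vertex, and a positive integer $k$.
**Output:** The $k$-th smallest length of a walk from start to target, counted with multiplicity, or $\bot$ if there are fewer than $k$ such walks.

The $k$ shortest walks can have very many arcs, so unrolling the graph does not give a useful diagram. Instead, we compress long stretches of the walks by pointer doubling, separately for each scale of ranks.

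Add a new target, reached from the old one by an arc of length zero, and delete the vertices that cannot reach it. Using binary trees of arcs of length zero, give every other vertex one or two outgoing arcs. The resulting graph has $\nu=O(m)$ vertices and the same multiset of walk lengths. All walks below end in the target.

Call a set $S$ of walks from $v$ *$K$-complete* if the following holds for every $x$: either $S$ contains all walks from $v$ of length at most $x$, or it contains at least $K$ of them. In a $k$-complete set, the $k$ smallest lengths are the same as among all walks from $v$.

**Lemma 10** *In $m\log^{O(1)}(mk)$ steps one can construct a diagram of size $O(m\log^2(mk))$ and depth $O(\log^2(mk))$ whose paths represent a $k$-complete set of walks from the start vertex, each walk once and with its length.*

**Proof.** For $j=0,1,\dots,\lceil\log_{3/2}k\rceil$ and every vertex $v$, we construct a $(3/2)^j$-complete set $S_j(v)$, represented by a node of the diagram. The set $S_0(v)$ consists of one shortest walk, found by Dijkstra's algorithm and represented by a single arc to the sink.

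Suppose that the sets $S_j$ are available, and that $K=(3/2)^j<k$. For an arc $a$ with head $v$, let $S(a)$ consist of the walks formed by $a$ followed by a walk in $S_j(v)$. Apply Lemma 5(a) with $\eta=1$ to the diagram built so far. Let $\theta(a)$ be the least length at which the approximate count for $S(a)$ reaches $K$, or $\infty$ if there is none. Then:

- if $S(a)$ has at least $K$ walks of length at most $x$, then $\theta(a)\le x$;
- if $\theta(a)\le x$, then $S(a)$ has at least $K/2$ such walks.

At each vertex other than the target, call one outgoing arc with least $\theta$ *heavy*, and the other one, if present, *light*. Let $S^*(v)$ consist of the walks from $v$ that follow any number of heavy arcs, and then either end in the target or continue with a walk in $S(a)$ for a light arc $a$.

Suppose that $S^*(v)$ misses a walk of length at most $x$. This walk follows heavy arcs of total length $y$ to a vertex $u$, and continues with a walk that starts with the light arc $a$ but is not in $S(a)$. By completeness of $S_j$, the set $S(a)$ has at least $K$ walks of length at most $x-y$. Each gives a walk in $S^*(v)$ of length at most $x$. This shows, first, that all sets $S^*$ are $K$-complete.

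It also shows that $\theta(a)\le x-y$, and so $\theta(a')\le x-y$ for the heavy arc $a'$ at $u$. Hence at least $K/2$ walks of length at most $x-y$ start with $a'$. Since $S^*$ is $K$-complete at the head of $a'$, at least $K/2$ of these give further walks in $S^*(v)$ of length at most $x$. Thus $S^*(v)$ is $\frac32K$-complete.

Let $H$ be the least power of 2 with $H\ge\nu(2k+1)$. Let $S_{j+1}(v)$ consist of the walks in $S^*(v)$ with fewer than $H$ initial heavy arcs. If a walk has at least $H$ initial heavy arcs, then after at most $\nu$ of them it runs around a cycle of at most $\nu$ heavy arcs. Deleting rounds of this cycle gives at least $2k$ walks in $S_{j+1}(v)$ that are no longer. So $S_{j+1}(v)$ is still $\frac32K$-complete.

To represent these sets, we create nodes $(v,j+1,i)$ for $0\le i\le\log H$. Such a node stands for the walks in $S^*(v)$ with fewer than $2^i$ initial heavy arcs.

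- If $v$ is the target, $(v,j+1,0)$ has an arc of cost zero to the sink. If $v$ has a light arc, $(v,j+1,0)$ has an arc of that length to the node representing $S_j$ at its head.
- The node $(v,j+1,i+1)$ has an arc of cost zero to $(v,j+1,i)$. If $2^i$ heavy arcs lead from $v$ to a vertex $v'$, it also has an arc to $(v',j+1,i)$, whose cost is their total length.

These vertices and lengths are computed by doubling. Nodes that cannot reach the sink are deleted. A walk determines its number of initial heavy arcs, so it is represented only once. Each value of $j$ adds $O(\nu\log H)$ nodes and $O(\log H)$ to the depth, and requires one application of Lemma 5(a). $\square$

Theorem 2 now applies. So does Theorem 7, if we use Lemma 10 with $2k$ in place of $k$.

**Result 11** *Kth Shortest Walk can be solved deterministically in $(m+\sqrt{mk})\log^{O(1)}(mk)$ steps. If there are at least $k$ walks, the $k'$-th smallest length, for some $k'$ with $|k'-k|\le\epsilon k$, can be found with probability at least $\frac34$ in $(m+(m/\epsilon)^{2/3})\log^{O(1)}(mk/\epsilon)$ steps.*

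## 7 The exponent of k

Can the exponent $\frac12$ be improved? We show that this question does not depend on the treewidth bound, and is equivalent to a question about sums of integers. In this section, time means deterministic bit complexity.

$r$-SumCount
**Instance:** $r$ lists of at most $L$ integers, and an integer $t$, all of at most $b$ bits.
**Output:** The number of ways to select one entry from each list such that the sum is at most $t$.

Let $\beta$ be the infimum of $a/r$ over all pairs $(r,a)$ for which $r$-SumCount can be solved in time $O(L^ab^{O(1)})$. Meet-in-the-middle gives $\beta\le\frac12$.

Let $\gamma(w,c)$ be the infimum of all $\gamma$ for which the probability $\Pr(\mathbf m,\mathbf e)$ of the explanation of rank $k$ can be computed in time $k^\gamma$ times a polynomial in the input size. Here the networks have treewidth at most $w$ and at most $c$ values per variable.

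**Theorem 12** *For all fixed $w\ge1$ and $c\ge2$, we have $\gamma(w,c)=\beta$.*

**Proof.** We first show that $\beta\le\gamma(w,c)$. Take an instance of $r$-SumCount. After a shift, its entries lie in $[0,A]$ for some $A\ge1$. Let $\Lambda=2(rA)^2$, and give an entry $z$ the weight $1+z/\Lambda$. For a selection with sum $S$, the product of the weights lies between $1+S/\Lambda$ and
$$e^{S/\Lambda}\le1+S/\Lambda+(S/\Lambda)^2\le1+(S+\tfrac12)/\Lambda .$$
So $S\le t$ if and only if this product is less than $1+(t+1)/\Lambda$.

For a list with weights $\omega_1,\dots,\omega_\ell$, construct a chain of binary variables $V_1\to\dots\to V_\ell$ with $\Pr(V_1=1)=1$ and
$$\Pr(V_{i+1}=1\mid V_i=1)=\frac{\omega_{i+1}+\dots+\omega_\ell}{\omega_i+\dots+\omega_\ell},\qquad\Pr(V_{i+1}=1\mid V_i=0)=0 .$$
Its assignments of positive probability are $1^i0^{\ell-i}$ for $1\le i\le\ell$, with probabilities proportional to $\omega_i$.

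The $r$ chains form a network of treewidth at most 1. Without evidence, its explanations correspond to the selections, and those with sum greater than $t$ are the ones whose probability reaches a known threshold. Bisection on $k$ counts them. An algorithm with exponent $\gamma$ thus solves $r$-SumCount in time $L^{\gamma r}(rLb)^{O(1)}$, where the last exponent does not depend on $r$. Letting $r$ grow gives $\beta\le\gamma$.

For the converse, fix a pair $(r,a)$ as in the definition of $\beta$. Lemma 1 gives a diagram of polynomial size and depth $d$, which we may assume has at least $k$ paths. Let $D$ be the product of all denominators in the tables. The natural logarithms of two different path probabilities differ by at least $1/2D$.

Replace the cost of an arc with probability factor $p$ by an integer within distance 1 of $-8dD\ln p$. The error along a path is at most $d$, while the scaled gap is at least $4d$. More probable paths therefore remain cheaper. Make the diagram strict, using $d$ low-order bits for the extra component. The path of rank $k$ now has the required probability, and it can be read off from the low-order bits of its cost.

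By Lemma 5(c) and (b), with $\eta=1$, we obtain a diagram of polynomial size that contains the $k$ cheapest paths and has $K\le6k$ paths in all. It suffices to count its paths of cost at most a given integer $t$, since we can then bisect on $t$.

Let $L=\lceil(K+1)^{1/r}\rceil$. Let $n(u)$ be the number of paths from a node $u$, and define the *level* of $u$ as $\lfloor\log_Ln(u)\rfloor$. Levels lie in $\{0,\dots,r-1\}$ and do not increase along arcs. If $u$ and $u'$ have the same level, the number of routes from $u$ to $u'$ is at most $n(u)/n(u')<L$, and all these routes stay within the level.

Every path consists of at most $r-1$ arcs that change the level and at most $r$ routes within levels. There are polynomially many sequences of level-changing arcs. For each sequence, the routes can be chosen independently from at most $r$ lists, each of fewer than $L$ entries. These lists can be generated in time $L$ times a polynomial. After padding with lists that contain only 0, and subtracting the costs of the fixed arcs from $t$, we have an instance of $r$-SumCount.

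The required count is the sum of the answers to these instances. The total time is $k^{a/r}$ times a polynomial in the input size, so $\gamma(w,c)\le\beta$. $\square$

Intuitively, once the treewidth is bounded, the dependencies in the network do not contribute to the exponent of $k$. What remains is the difficulty of combining independent choices. In particular, an exponent below $\frac12$ would count the solutions of any knapsack inequality with $n$ items in time $2^{(1/2-\delta)n}$ times a polynomial, for some $\delta>0$: divide the items into $r$ groups and list the subset sums of each.

## 8 Conclusion

In networks of bounded treewidth with a bounded number of values per variable, finding the explanation of rank $k$ is considerably cheaper, for large $k$, than listing the $k$ best. The exact problem takes $(n+\sqrt{nk})^{1+o(1)}$ steps, and a relative error $\epsilon$ in the rank allows a randomized algorithm with $n^{O(1)}\epsilon^{-2/3}$ steps. The size of a smallest credible set, and the rank of a proposed explanation, can be computed at the same square-root cost. Any further improvement of the exponent of $k$ is equivalent to an improvement of the asymptotic exponent of $r$-SumCount.

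Several questions remain open. We do not know whether the exponent $\frac23$ is optimal, or whether a deterministic approximation scheme can be sublinear in $1/\epsilon$. Our methods also rely on shared subproblems. They do not settle whether the $k$-th best simple path, spanning tree or matching in a general graph can be selected in time sublinear in $k$.

## References

[1] Kwisthout, J. (2011) Most probable explanations in Bayesian networks: complexity and tractability. *International Journal of Approximate Reasoning*, **52**, 1452–1469.

[2] Kwisthout, J., Bodlaender, H. L., and van der Gaag, L. C. (2011) The complexity of finding kth most probable explanations in probabilistic networks. *Proceedings of SOFSEM 2011*, LNCS 6543, pp. 356–367.

[3] Sy, B. K. (1992) Reasoning MPE to multiply connected belief networks using message-passing. *Proceedings of the Tenth National Conference on Artificial Intelligence*, pp. 570–576.

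[4] Lawler, E. L. (1972) A procedure for computing the K best solutions to discrete optimization problems and its application to the shortest path problem. *Management Science*, **18**, 401–405.

[5] Nilsson, D. (1998) An efficient algorithm for finding the M most probable configurations in probabilistic expert systems. *Statistics and Computing*, **8**, 159–173.

[6] Eppstein, D. and Kurz, D. (2017) K-best solutions of MSO problems on tree-decomposable graphs. *Proceedings of IPEC 2017*.

[7] Eppstein, D. (1998) Finding the k shortest paths. *SIAM Journal on Computing*, **28**, 652–673.

[8] Haase, C. and Kiefer, S. (2016) The complexity of the Kth largest subset problem and related problems. *Information Processing Letters*, **116**, 111–115.

[9] Horowitz, E. and Sahni, S. (1974) Computing partitions with applications to the knapsack problem. *Journal of the ACM*, **21**, 277–292.

[10] Frederickson, G. N. and Johnson, D. B. (1982) The complexity of selection and ranking in X + Y and matrices with sorted columns. *Journal of Computer and System Sciences*, **24**, 197–208.

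[11] Gopalan, P., Klivans, A., Meka, R., Štefankovič, D., Vempala, S., and Vigoda, E. (2011) An FPTAS for #Knapsack and related counting problems. *Proceedings of FOCS 2011*, pp. 817–826.

[12] Mihalák, M., Šrámek, R., and Widmayer, P. (2016) Approximately counting approximately-shortest paths in directed acyclic graphs. *Theory of Computing Systems*, **58**, 45–59.

[13] Gawrychowski, P., Markin, L., and Weimann, O. (2018) A faster FPTAS for #Knapsack. *Proceedings of ICALP 2018*.

[14] Feng, W. and Jin, C. (2025) Approximately counting knapsack solutions in subquadratic time. *Proceedings of SODA 2025*.

[15] Novak, E. (1992) Quadrature formulas for monotone functions. *Proceedings of the American Mathematical Society*, **115**, 59–68.

[16] Korhonen, T. (2021) A single-exponential time 2-approximation algorithm for treewidth. *Proceedings of FOCS 2021*.

[17] Bodlaender, H. L. and Hagerup, T. (1998) Parallel algorithms with optimal speedup for bounded treewidth. *SIAM Journal on Computing*, **27**, 1725–1746.

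[18] Esparza, J., Luttenberger, M., and Schlund, M. (2014) A brief history of Strahler numbers. *Proceedings of LATA 2014*, LNCS 8370, pp. 1–13.

[19] Tziavelis, N., Carmeli, N., Gatterbauer, W., Kimelfeld, B., and Riedewald, M. (2023) Efficient computation of quantiles over joins. *Proceedings of PODS 2023*.

[20] Kitagawa, G. (1996) Monte Carlo filter and smoother for non-Gaussian nonlinear state space models. *Journal of Computational and Graphical Statistics*, **5**, 1–25.
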